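# Treat the Noise as a Number: A Short Proof of the Entry-wise Guarantee for Shifted Successor Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubail, Stojanovic and Proutiere bound the $\|\cdot\|_{2,\infty}$ error of the truncated SVD of an empirical shifted successor measure. Their proof combines a leave-one-out analysis with new matrix concentration inequalities obtained by Stein's method. We give a short proof that needs neither. We expand the error as a power series in the sampling noise, and one elementary moment bound lets us replace the noise by a scalar throughout. What remains is a geometric series. The resulting bound is sharper, since the condition number $\sigma_1/\sigma_r$ disappears. The original statement omits a signal-to-noise condition that its proof uses, and we show by an example that it is false without one. Our proof needs only a weaker condition, which holds whenever the stated bound improves on the zero estimator.

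## 1 Introduction

The successor measure [5] of a policy maps every reward function to its Q-function. Dubail, Stojanovic and Proutiere [6] observed that it can become approximately low-rank once the first $k$ transitions are skipped. Their main result [6, Theorem 1] is a finite-sample, row-wise guarantee for estimating this shifted matrix by a truncated SVD.

The proof occupies four appendices of [6], and it faces two difficulties. The empirical singular vectors depend on the noise, and the estimator is a nonlinear function of that noise. The first is handled by leave-one-out copies of the estimator. The second then forces each of several concentration inequalities to be carried through matrix powers and resolvents. This leads us to ask:

*Can a single estimate handle both the dependence and the nonlinearity?*

It can, because both are described by power series in the same random matrix. Our contributions are as follows.

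(a) We prove the guarantee of [6] in a stronger form (Theorem 1). Beyond elementary linear algebra and probability, we use only the classical perturbation inequalities of Weyl and Wedin.

(b) We isolate the probabilistic content as a substitution principle (Proposition 2). It gives the spectral and the row-wise estimates together.

(c) We show that the printed hypothesis of [6, Theorem 1] is insufficient (Proposition 1). We replace it with a condition weaker than the one used in the original proof.

## 2 Related Work

**Leave-one-out analysis.** The only earlier proof of the theorem that we know is the one in [6]. It adapts the leave-one-out method of [1, 4], which was applied to low-rank transition matrices in [11]. The model, the estimator, the notion of spectral recoverability and Lemma 1 are from [6]. So is the idea of carrying out the analysis under the invariant measure.

**Neumann series.** Expanding a perturbed eigenvector in powers of the noise is an established technique [8, 10, 7, 2, 3]. Our Lemma 2 rests on a singular-vector version of the matrix series of Cape, Tang and Priebe [2, Eq. (11)], which is the closest argument to ours. We borrow two further ideas from this line of work. Low powers are treated by moments and high powers by the spectral norm, and the order of the moment is taken inversely proportional to the power. Bounding a spectral norm by a trace is also classical [9].

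**Moment bounds.** The moment estimates in those works concern powers of a matrix whose entries are independent, possibly up to symmetry; see for instance [8, Lemma 7.10]. Here the rows of the noise are multinomial, and powers of the transition matrix sit between the noise factors. We therefore expand over observed transitions rather than over entries. Positivity then reduces the count to a one-step recursion.

## 3 Preliminaries

### 3.1 MDPs and shifted successor measures

Fix a finite MDP and a policy $\pi$. Let $\mathcal X$ be the set of state-action pairs, $n=|\mathcal X|$, and $P$ the transition matrix that $\pi$ induces on $\mathcal X$. For $\gamma\in(0,1)$ and an integer $k\ge0$, the horizon and the $k$-shifted successor measure are
$$H=(1-\gamma)^{-1},\qquad M=P^k(I-\gamma P)^{-1}=\sum_{t\ge k}\gamma^{t-k}P^t .$$
We write $\mathbf 1$ for the all-one vector and $\mathbf 1_x$ for the indicator of $x$. Inequalities between vectors or matrices are entry-wise.

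The data are independent transitions, of which a deterministic number $Z_x\ge1$ start from $x$. If transition $i$ goes from $x_i$ to the state $s_i'$, define the row vector $q_i(s,a)=\mathbb 1\{s=s_i'\}\pi(s,a)$. The $q_i$ are independent probability vectors with $\mathbb Eq_i=P(x_i,\cdot)$. The empirical matrices are
$$\hat P=\sum_iX_i,\qquad X_i=Z_{x_i}^{-1}\mathbf 1_{x_i}q_i,\qquad \hat M=\hat P^k(I-\gamma\hat P)^{-1}.$$
We set $W=\hat P-P$ and $E=\hat M-M$.

### 3.2 Norms and SVD

Let $\nu$ be a probability measure on $\mathcal X$ with full support. The operator norm and adjoint in $\ell^2(\nu)$ are denoted $\|A\|$ and $A^\dagger$, so $A^\dagger(y,x)=\nu(x)A(x,y)/\nu(y)$. We write $\|A\|_{\infty,\infty}$ for the operator norm on $\ell^\infty$, and $\|A\|_{2,\infty}$ for the operator norm from $\ell^2(\nu)$ to $\ell^\infty$. Thus
$$\|A\|_{2,\infty}^2=\max_x\sum_y\frac{A(x,y)^2}{\nu(y)},\qquad \|AFA'\|_{2,\infty}\le\|A\|_{\infty,\infty}\|F\|_{2,\infty}\|A'\|. \tag{1}$$

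All SVDs are taken in $\ell^2(\nu)$. Write $M=\sum_i\sigma_i\psi_i\langle\phi_i,\cdot\rangle_\nu$ with $\sigma_1\ge\sigma_2\ge\cdots$, and let $\hat\sigma_i$ be the singular values of $\hat M$. Fix $1\le r<n$ and put $\Delta=\sigma_r-\sigma_{r+1}$. Let $\Pi$ and $\hat\Pi$ be the orthogonal projections onto the top $r$ right singular vectors of $M$ and $\hat M$. The truncated SVDs are then $[M]_r=M\Pi$ and $[\hat M]_r=\hat M\hat\Pi$.

Weyl's inequality states that $|\hat\sigma_i-\sigma_i|\le\|E\|$. Wedin's theorem [12] states that $\|\hat\Pi-\Pi\|\le\|E\|/(\hat\sigma_r-\sigma_{r+1})$ if $\hat\sigma_r>\sigma_{r+1}$. Use both when $\|E\|\le\Delta/2$, and use $\|\hat\Pi-\Pi\|\le1$ otherwise. In all cases,
$$\|\hat\Pi-\Pi\|\le 2\|E\|/\Delta. \tag{2}$$

Let $\mu$ be an invariant probability measure of $P$, and set
$$h=\frac{d\mu}{d\nu},\qquad B=\Big\|\frac{d\nu}{d\mu}\Big\|_\infty\Big\|\frac{d\mu}{d\nu}\Big\|_\infty=\frac{\max h}{\min h}.$$
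We assume $B<\infty$ and $\Delta>0$, since the bounds below are otherwise void. The operator norm and adjoint in $\ell^2(\mu)$ are denoted $\|A\|_\mu$ and $A^*$. With $D=\operatorname{diag}(h/\max h)$ and $D'=\operatorname{diag}((\min h)/h)$, the definitions give
$$\|A\|\le\sqrt B\,\|A\|_\mu,\qquad A^\dagger=B\,DA^*D'. \tag{3}$$

### 3.3 Spectral recoverability

Following [6], the spectral irrecoverability of $M$ is $\xi(M)=\max_x\sum_i\sigma_i\psi_i(x)^2$. It controls the truncation error.

**Lemma 1.** $\|M-[M]_r\|_{2,\infty}\le\sqrt{\sigma_{r+1}\xi(M)}$.

*Proof.* The $\phi_i$ are orthonormal, so $\|M-[M]_r\|_{2,\infty}^2=\max_x\sum_{i>r}\sigma_i^2\psi_i(x)^2\le\sigma_{r+1}\xi(M)$. ∎

## 4 Estimation of the Shifted Successor Measure

### 4.1 Main result

Put $m=\max(\|M\|_{2,\infty},\|M^\dagger\|_{2,\infty})$. For $\delta\in(0,1)$, the guarantee of [6] is expressed through
$$\Gamma_\delta=\max(k,H)^2\sqrt{\max_{x,y}\frac{\nu(x)}{Z_x\nu(y)}\log\frac{rn}\delta},\qquad \mathcal E_{\rm estim}=\frac{\sigma_1m}{\sigma_r\Delta}B\,\Gamma_\delta,\qquad \mathcal E_{\rm approx}=\sqrt{\sigma_{r+1}\xi(M)}.$$
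(The sentence introducing these quantities in [6] attributes the $\sigma_i$ to $\hat M$. The proof there takes them to be the singular values of $M$, as we do.)

Our noise level is
$$\varepsilon_\delta=\sqrt B\,H\max(k,H)\sqrt{\kappa\log(n/\delta)},\qquad\text{where}\quad \kappa=\max_{x,y}\frac{\mu(x)}{Z_x\mu(y)}.$$
Since $\mu(x)/\mu(y)\le B\,\nu(x)/\nu(y)$, we have $\varepsilon_\delta\le B\Gamma_\delta$.

**Theorem 1.** *Let $C=6000$. For all $k\ge0$, $\nu$, $1\le r<n$ and $\delta\in(0,1)$ such that $C\varepsilon_\delta\le\sigma_r$, with probability at least $1-\delta$,*
$$\|[\hat M]_r-[M]_r\|_{2,\infty}\le C\,\frac{m\,\varepsilon_\delta}{\Delta}\le C\,\frac{\sigma_r}{\sigma_1}\,\mathcal E_{\rm estim}. \tag{4}$$
*In particular, on the same event,*
$$\|[\hat M]_r-M\|_{2,\infty}\le C\,\mathcal E_{\rm estim}+\mathcal E_{\rm approx}. \tag{5}$$

The proof is in Appendix A.

### 4.2 Discussion

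We compare Theorem 1 with [6, Theorem 1].

(a) *The conclusion.* Inequality (5) is the conclusion of [6]. Inequality (4) removes the factor $\sigma_1/\sigma_r$, and it replaces $\max(k,H)^2$ by $H\max(k,H)$.

(b) *The hypothesis.* The statement in [6] assumes only $\Gamma_\delta\le1$. Its proof [6, Appendix C.3] also requires a quantity written there as $A\varepsilon$ to be at most a small constant times $\Delta$. With the counts indexed as in $\Gamma_\delta$, that quantity is our $\varepsilon_\delta$ with $\log(krn/\delta)$ in place of $\log(n/\delta)$. We compare the noise with $\sigma_r\ge\Delta$ instead, and we do not need $\Gamma_\delta\le1$. Up to the value of the universal constant, Theorem 1 thus covers every case treated by the original proof.

(c) *The excluded cases.* If $C\varepsilon_\delta>\sigma_r$, then $C\mathcal E_{\rm estim}\ge Cm\varepsilon_\delta/\sigma_r>\|M\|_{2,\infty}$, so even the zero matrix achieves the accuracy in (5). The truncated SVD need not achieve it, because it can retain a noise direction concentrated on one row. The next result, proved in Appendix C, shows that no proof can cover all of these cases.

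**Proposition 1.** *For every $C>0$ there is an instance with $\delta=1/4$, $B=1$ and $\Gamma_\delta\le1$ in which (5) fails with probability at least $1/2$.*

The sample complexity derived in [6] is unaffected by this correction.

**Corollary 1.** *Suppose that $k$, $H$, $m$, $B$ and $\max\nu/\min\nu$ are $O(1)$, and that $\Delta=\Omega(1)$. For $\varepsilon\le1$, a sample of $O(\varepsilon^{-2}\log(n/\delta))$ transitions per state-action pair suffices to have $\|[\hat M]_r-[M]_r\|_{2,\infty}\le\varepsilon$ with probability at least $1-\delta$.*

## 5 Main Steps of the Proof: Words in the Noise

The first step is deterministic and removes the empirical singular vectors from the problem. Consider the alternating products
$$G_1=EM^\dagger,\qquad G_2=EE^\dagger M,\qquad G_3=EE^\dagger EM^\dagger,\qquad G_4=EE^\dagger EE^\dagger M,\quad\dots$$

**Lemma 2 (Neumann series).** *If $\|E\|\le\sigma_r/4$, then*
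$$\|[\hat M]_r-[M]_r\|_{2,\infty}\le\frac{2m\|E\|}{\Delta}+\sum_{l\ge1}\Big(\frac2{\sigma_r}\Big)^l\|G_l\|_{2,\infty}.$$

Since $E$ is a power series in $W$, each $G_l$ expands into products of the following kind, followed by $M$ or $M^\dagger$.

**Definition 1 (Words).** A deterministic matrix $A\ge0$ is *admissible* if $A\mathbf 1\le\mathbf 1$ and $\mu A\le\mu$. A *word of degree* $d\ge1$ is a product
$$w=A_0W_1A_1\cdots W_dA_d,$$
where each $A_j$ is admissible and each $W_j$ is a fixed choice of $W$ or $W^*$.

The matrices $I,P,D,D'$ are admissible, and admissibility is preserved by products and by $A\mapsto A^*$. Hence a product of words is a word, the degrees add, and $w^*$ is a word of the same degree as $w$. An admissible $A$ is a contraction on $\ell^\infty$. It is also a contraction on $\ell^2(\mu)$, because $(Af)^2\le A(f^2)$ and $\mu A\le\mu$.

The second step says that, in a series of words, the noise may be treated as the number
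$$\eta=8e^3\sqrt{\kappa L},\qquad\text{where } L=\lceil\log(n/\delta)\rceil .$$

**Proposition 2 (Substitution principle).** *Assume $\eta\le1$. Fix countably many words $w_j$ of degrees $d_j$, numbers $c_j\ge0$, and deterministic matrices $F_j$ with $\|F_j\|_{2,\infty}\le1$. With probability at least $1-\delta$,*
$$\|W\|_\mu\le\eta\qquad\text{and}\qquad\sum_jc_j\|w_jF_j\|_{2,\infty}\le\sum_jc_j\,\eta^{d_j}.$$

Lemma 2 is proved in Appendix A and Proposition 2 in Appendix B. Theorem 1 follows by applying the proposition once, to the series in the lemma.

## 6 Limitations and Future Work

**The signal-to-noise threshold.** The example behind Proposition 1 has $\varepsilon_\delta/\sigma_r$ of order $\sqrt{\log n}$. Our hypothesis is therefore necessary up to that factor. We have not determined the exact threshold, and we have not optimized $C$.

**The sampling model.** As in [6], the transitions are independent, and $\kappa$ compares all pairs $x,y$ rather than only neighbouring ones. Our argument uses both features.

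## 7 Conclusion

The entry-wise guarantee for shifted successor measures follows from a Neumann series and one moment bound. Apart from independence, the moment bound uses only two facts: each transition contributes a small nonnegative matrix, and the means of these matrices sum to a stochastic matrix that preserves $\mu$.

## Appendix A. From Words to the Main Result

### A.1 Proof of Theorem 1

Let $\lambda=2\sqrt B\,H(k+H)\eta$. Since $n\ge2$, we have $L\le2\log(n/\delta)$, and so
$$\lambda\le32\sqrt2\,e^3\varepsilon_\delta\le1000\,\varepsilon_\delta\le\sigma_r/4 .$$
By (3), $\sigma_r\le\sqrt B\|M\|_\mu\le\sqrt BH$. It follows that $(k+H)\eta\le1/8$, and in particular $\eta\le1$.

Define the *weight* of a series of words $\sum_jc_jw_j$, with $c_j\ge0$, to be $\sum_jc_j\eta^{d_j}$. Weights multiply when series are multiplied. Expanding the powers in
$$E=\sum_{t\ge k}\gamma^{t-k}\big((P+W)^t-P^t\big)$$
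writes $E$ as a series of words whose weight is
$$\sum_{t\ge k}\gamma^{t-k}\big((1+\eta)^t-1\big)=\frac{H(1+\eta)^k}{1-\gamma H\eta}-H\le\frac{H}{1-(k+H)\eta}-H\le\frac{\lambda}{\sqrt B}.$$
Here we used $(1+\eta)^k\le(1-k\eta)^{-1}$. By (3), $E^\dagger=B\,DE^*D'$ is then a series of weight at most $\sqrt B\lambda$. At most half of the $l$ error factors in $G_l$ equal $E^\dagger$. So $G_l$ is a series of weight at most $\lambda^l$, multiplied on the right by $M$ or $M^\dagger$.

Apply Proposition 2 to the words of all the $G_l$ together. Multiply the coefficients coming from $G_l$ by $(2/\sigma_r)^l$, and take each $F_j$ to be $M/m$ or $M^\dagger/m$ as appropriate. On the resulting event, a word of degree $d$ satisfies $\|w\|_\mu\le\eta^d$. Hence the series above converge absolutely, and $\|E\|\le\sqrt B\|E\|_\mu\le\lambda$. On the same event,
$$\sum_{l\ge1}\Big(\frac2{\sigma_r}\Big)^l\|G_l\|_{2,\infty}\le m\sum_{l\ge1}\Big(\frac{2\lambda}{\sigma_r}\Big)^l\le\frac{4m\lambda}{\sigma_r}.$$
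Lemma 2 and $\Delta\le\sigma_r$ now give $\|[\hat M]_r-[M]_r\|_{2,\infty}\le6m\lambda/\Delta$. This proves (4), and adding Lemma 1 proves (5). ∎

### A.2 Proof of Lemma 2

We have
$$[\hat M]_r-[M]_r=M(\hat\Pi-\Pi)+E\hat\Pi .$$
By (1) and (2), the first term has $\|\cdot\|_{2,\infty}$ norm at most $2m\|E\|/\Delta$.

For the second term, write $[\hat M]_r=\hat U\hat\Sigma\hat V^\dagger$ with isometries $\hat U,\hat V:\mathbb R^r\to\ell^2(\nu)$, so that $\hat\Pi=\hat V\hat V^\dagger$. Weyl's inequality gives $\|\hat\Sigma^{-1}\|\le2/\sigma_r$. Substituting the two identities
$$\hat V=(M^\dagger+E^\dagger)\hat U\hat\Sigma^{-1},\qquad \hat U=(M+E)\hat V\hat\Sigma^{-1}$$
alternately yields
$$E\hat V=G_1\hat U\hat\Sigma^{-1}+G_2\hat V\hat\Sigma^{-2}+G_3\hat U\hat\Sigma^{-3}+\cdots .$$
The remainder after $l$ terms has operator norm at most $\|E\|^{l+1}(2/\sigma_r)^l$, which tends to $0$. Multiply on the right by $\hat V^\dagger$ and bound each term using (1). ∎

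## Appendix B. Concentration of Words

### B.1 The moment bound

**Lemma 3.** *Let $w$ be a word of degree $d$, let $p\ge1$ be an integer, and suppose that $N=pd\le1/\kappa$. For every $x\in\mathcal X$,*
$$\sum_{y_1,\dots,y_p}\big|\mathbb E[w(x,y_1)\cdots w(x,y_p)]\big|\le(16\kappa N)^{N/2}. \tag{6}$$

*Proof.* The $p$ copies of $w$ contain $N$ noise factors. The $j$-th of them equals $\sum_i(X_i^{(j)}-\mathbb EX_i^{(j)})$, where $X_i^{(j)}$ is $X_i$ if that factor is $W$, and $X_i^*$ if it is $W^*$. Put $Y_i^{(j)}=X_i^{(j)}+\mathbb EX_i^{(j)}$. This matrix depends only on transition $i$, and it dominates $|X_i^{(j)}-\mathbb EX_i^{(j)}|$ entry-wise. Moreover,
$$Y_i^{(j)}\mathbf 1\le2\kappa\mathbf 1,\qquad\sum_i\mathbb EY_i^{(j)}\mathbf 1=2\cdot\mathbf 1. \tag{7}$$
The inequality holds because $X_i\mathbf 1\le Z_{x_i}^{-1}\mathbf 1\le\kappa\mathbf 1$ and $(X_i^*\mathbf 1)(y)=\mu(x_i)q_i(y)/(Z_{x_i}\mu(y))\le\kappa$. The equality holds because $P\mathbf 1=P^*\mathbf 1=\mathbf 1$.

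Expand all the noise factors in (6), which gives a sum over sequences of transitions $(i_1,\dots,i_N)$. If some transition appears exactly once, the term has mean zero by independence. In every other term, bound the centered matrices by the $Y$'s and sum over $y_1,\dots,y_p$. The contribution of the sequence is then at most $\mathbb E[v_N\mathbf 1]$, where
$$v_j=\mathbf 1_x^\top T_0\,Y^{(1)}_{i_1}T_1\cdots Y^{(j)}_{i_j}T_j .$$
Each $T_j$ is one of $A_0,\dots,A_d$, except at the junction of two copies of $w$, where it is $A_d\mathbf 1\mathbf 1_x^\top A_0$. In all cases $T_j$ is deterministic, $T_j\ge0$ and $T_j\mathbf 1\le\mathbf 1$.

Let $\theta=\sqrt{\kappa N}\le1$. Call $i_j$ *new* if it is not among $i_1,\dots,i_{j-1}$, and *old* otherwise. Set $\theta_j=\theta$ if $i_j$ is new and $\theta_j=1/\theta$ if it is old. If no transition appears exactly once, at most half of the indices are new, so $\theta_1\cdots\theta_N\ge1$. The left side of (6) is therefore at most $S_N$, where
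$$S_j=\sum_{i_1,\dots,i_j}\theta_1\cdots\theta_j\,\mathbb E[v_j\mathbf 1]$$
is a sum over *all* sequences, and $S_0\le1$.

Fix $i_1,\dots,i_{j-1}$, and note that $v_j\mathbf 1\le v_{j-1}Y^{(j)}_{i_j}\mathbf 1$. We sum the expectation of this bound over $i_j$.

- There are at most $N$ old values. By the first part of (7), each contributes at most $2\kappa\,\mathbb E[v_{j-1}\mathbf 1]$.
- For a new value, $Y^{(j)}_{i_j}$ is independent of $v_{j-1}$. By the second part of (7), the new values together contribute at most $2\,\mathbb E[v_{j-1}\mathbf 1]$.

Hence $S_j\le(2\kappa N/\theta+2\theta)S_{j-1}=4\theta S_{j-1}$, and $S_N\le(4\theta)^N$. ∎

### B.2 Proof of Proposition 2

Let $\eta_0=8\sqrt{\kappa L}$, so that $\eta=e^3\eta_0$. Since $\eta\le1$, Lemma 3 applies whenever $N\le4L$, and its bound is then at most $\eta_0^N$. We exclude $L+1$ events, each of probability at most $ne^{-2L}$. Their total probability is at most $(L+1)e^{-L}\delta\le\delta$.

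**Spectral norm.** Lemma 3 with $p=1$ and $w=(W^*W)^L$ gives
$$\mathbb E\|W\|_\mu^{2L}\le\mathbb E\operatorname{tr}\big[(W^*W)^L\big]\le n\eta_0^{2L}.$$
By Markov's inequality, $\|W\|_\mu\le e\eta_0$ outside an event of probability at most $ne^{-2L}$. This is the first claim. For the second we may assume $\sum_jc_j\eta^{d_j}<\infty$.

**Degrees $d<L$.** Take $p=2\lceil L/d\rceil$, so that $2L\le pd\le4L$. Let $w$ have degree $d$, and let $F$ be deterministic with $\|F\|_{2,\infty}\le1$. By (1),
$$\|wF\|_{2,\infty}^2=\max_x\sum_{y,y'}w(x,y)w(x,y')g(y,y'),\qquad g(y,y')=\sum_z\frac{F(y,z)F(y',z)}{\nu(z)}\in[-1,1].$$
Raise this to the power $p/2$ and bound the maximum by a sum. Lemma 3 then gives $\mathbb E\|wF\|_{2,\infty}^p\le n\eta_0^{pd}$. By Jensen's inequality, the same moment bound holds for any convex combination of such norms. By Markov's inequality,
$$\sum_{j:\,d_j=d}c_j\|w_jF_j\|_{2,\infty}\le(e\eta_0)^d\sum_{j:\,d_j=d}c_j$$
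outside an event of probability at most $ne^{-pd}\le ne^{-2L}$. There are $L-1$ such degrees.

**Degrees $d\ge L$.** Passing from $\ell^2(\mu)$ to $\ell^\infty$ costs a factor $\mu_{\min}^{-1/2}$, where $\mu_{\min}=\min_x\mu(x)$. One noise factor will pay for it. Since $q_i(y)\in[0,1]$, we have $\mathbb EW(x,y)^2\le P(x,y)/Z_x$. As $\mu(x)/Z_x\le\kappa\mu_{\min}$, this gives
$$\mu(x)\,\mathbb EW(x,y)^2\le\kappa\mu_{\min}P(x,y),\qquad\mu(x)\,\mathbb EW^*(x,y)^2\le\kappa\mu_{\min}P^*(x,y).$$
Define $R\ge0$ by
$$R^2=\frac n{\mu_{\min}}\sum_{x,y}\mu(x)\big(W(x,y)^2+W^*(x,y)^2\big).$$
Then $\mathbb ER^2\le2n^2\kappa\le n^2\eta_0^2$. So $R\le e^{2L}\eta_0$ outside an event of probability at most $n^2e^{-4L}\le ne^{-2L}$.

By Cauchy–Schwarz, both $Wf$ and $W^*f$ have $\ell^2(\mu)$ norm at most $\mu_{\min}^{1/2}R\|f\|_\infty$. In a word $w$ of degree $d\ge L$, use this for the rightmost noise factor and the spectral bound for the others:
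$$\|wf\|_\infty\le\mu_{\min}^{-1/2}\|wf\|_{\ell^2(\mu)}\le(e\eta_0)^{d-1}e^{2L}\eta_0\|f\|_\infty\le\eta^d\|f\|_\infty .$$
By (1), $\|w_jF_j\|_{2,\infty}\le\eta^{d_j}$ for all $j$ with $d_j\ge L$ simultaneously. Summing over the degrees completes the proof. ∎

## Appendix C. The Need for a Signal-to-Noise Condition: Proof of Proposition 1

This appendix is not used in the proof of Theorem 1.

Take an even number $n$ of states, with one action each. Let $\nu$ be uniform, and let $k=1$, $r=2$, $\delta=1/4$ and $\gamma\le1/2$. Put $Z=\lceil16\log(8n)\rceil$ and $\alpha=1/(4\sqrt Z)$. For a vector $\psi\in\{-1,1\}^n$ with zero sum, let
$$P=\frac{\mathbf 1\mathbf 1^\top+\alpha\psi\psi^\top}{n},\qquad\text{so that}\qquad M=\frac1{1-\gamma}\frac{\mathbf 1\mathbf 1^\top}n+\frac{\alpha}{1-\gamma\alpha}\frac{\psi\psi^\top}n .$$
Draw $Z$ transitions from the first state and $Z'\ge Z$ from each of the others. Then $B=1$, $\Gamma_\delta\le1$, $\sigma_1\le2$, $\sigma_2\ge\alpha$, $\sigma_3=0$ and $m\le3$. Therefore
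$$C\mathcal E_{\rm estim}+\mathcal E_{\rm approx}\le6C/\alpha^2=O(C\log n).$$

Let $Q$ have the same first row as $\hat P$, and all other rows equal to $\mathbf 1^\top/n$. It has rank at most $2$. Fix $n$, and let $Z'\to\infty$ and $\gamma\to0$. Then $\hat M-Q$ converges in probability to $\alpha\psi\psi^\top/n$ with its first row set to zero. That matrix has norm $\alpha\sqrt{1-1/n}<\alpha$. So we can fix $Z'$ and $\gamma>0$ such that $\|\hat M-Q\|\le\alpha$ with probability at least $1/2$.

On this event $\|[\hat M]_2-\hat M\|\le\alpha$, because $[\hat M]_2$ is a best rank-2 approximation of $\hat M$. Hence $\|[\hat M]_2-Q\|\le2\alpha$. The first row of $Q$ is a probability vector with at most $Z$ nonzero entries, so its Euclidean norm is at least $Z^{-1/2}=4\alpha$. The first row of $[\hat M]_2$ thus has Euclidean norm at least $2\alpha$. By (1),
$$\|[\hat M]_2-M\|_{2,\infty}\ge2\alpha\sqrt n-3=\Omega\big(\sqrt{n/\log n}\big),$$
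which violates (5) for large $n$. ∎

*Remark.* The example also applies if the $\sigma_i$ in (5) are read as singular values of $\hat M$. The top two squared singular values of $Q$ are the eigenvalues of a $2\times2$ Gram matrix with diagonal entries in $[1/Z,1]$ and off-diagonal entry at most $n^{-1/2}$. On the event above, Weyl's inequality therefore gives $\hat\sigma_1\le2$, $\hat\sigma_2\ge(3-o(1))\alpha$ and $\hat\sigma_3\le\alpha$. Since $\xi(M)\le3$, the right side of (5) is still $O(\log n)$ for fixed $C$.
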